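# Sharp Grid Complexity of Point-Based Approximations for the Active Surveillance POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Denton and Morgan modeled biopsy decisions in prostate cancer active surveillance as a two-state, time-homogeneous partially observable Markov decision process (POMDP). They bounded the errors of two point-based approximations by $O(T^2\delta)$, where $T$ is the horizon and $\delta$ is the mesh of the belief grid. This certifies accuracy $\varepsilon$ with $O(T^2/\varepsilon)$ points per epoch. We prove that, for normalized costs, fixed positive biopsy sensitivity and $\varepsilon\le1$, both approximations need only $O(\sqrt{T/\varepsilon})$ adaptively chosen points, or $O(T/\varepsilon)$ points fixed in advance. For arbitrary grids containing the two extreme beliefs, we improve the error bound to $T^{3/2}\delta$. The order $\sqrt{T/\varepsilon}$ and the exponent $3/2$ are both optimal in the worst case, for large $T$ and small $\varepsilon$. The instances showing this have progression rate zero and $O(\varepsilon^{-1/2})$ test outcomes.

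Keywords: Decision process, Partially observable Markov decision process, Point-based value iteration, Error bounds, Active surveillance

## 1. Introduction

Many men with low-risk prostate cancer postpone treatment and enter active surveillance (AS). Their disease is monitored by a prostate-specific antigen (PSA) test, which is harmless but unreliable, and by biopsy, which is more accurate but burdensome. A surveillance policy must balance the number of biopsies against the time during which high-risk cancer goes undetected.

Li et al. (2021) formulated this problem as a POMDP, the AS-POMDP. They computed lower and upper bounds on its value function from a finite set of beliefs at each epoch. Their Theorems 1 and 2 bound both errors at epoch $t$ by

$$\frac{(T-t)(T-t+1)}2\,\|r_{\max}-r_{\min}\|_\infty\,\delta, \tag{1}$$

where $\|r_{\max}-r_{\min}\|_\infty$ measures the range of the one-period rewards. They observed far smaller errors in their experiments. Their Remark 1 attributes this to patients leaving AS after a positive biopsy, and explains why that effect is difficult to use in a bound.

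We use this effect to determine the worst-case order of the number of belief points that the two methods need. For a fixed biopsy sensitivity, the order $T^2/\varepsilon$ given by (1) falls to $\sqrt{T/\varepsilon}$, and no selection of points does better in the worst case. We also find the best power of $T$ in a bound of the form (1) for arbitrary grids.

Section 2 reviews related work, and Section 3 states the model. Section 4 describes the approximations and states the error bounds. Section 5 proves the structural properties behind them. Section 6 gives the matching lower bound, and Section 7 concludes. The proofs of the three theorems are in the Appendix.

## 2. Literature Review

We discuss applications first, then approximation theory, and then the position of our results.

### 2.1. Applications

POMDPs have been used to design breast cancer screening (Ayer et al., 2012) and prostate biopsy referral (Zhang et al., 2012). The AS-POMDP of Li et al. (2021) has three features that matter here. Progression is irreversible, testing does not affect progression, and a biopsy removes a fixed fraction of the high-risk patients from the system.

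### 2.2. Methodology Literature

Finite-horizon value functions are piecewise linear and convex (Smallwood & Sondik, 1973). Supporting lines and interpolation therefore bound them from opposite sides; see Hauskrecht (2000). Pineau et al. (2003) proved an error bound that is linear in the mesh and quadratic in the effective horizon, and (1) is adapted from it. Later analyses take reachability into account (Smith & Simmons, 2005; Hsu et al., 2007). Walraven & Spaan (2019) developed point-based methods for finite horizons. Kutay et al. (2026) gave model-dependent upper and lower bounds for finite-memory control of discounted POMDPs.

Convex approximation provides a stronger benchmark than (1). The sandwich algorithm approximates a convex function of one variable from $N$ adaptively chosen points, with error of order $N^{-2}$ times the product of the interval length and the change in slope (Rote, 1992). Cheng (1988) used adaptive selection of supporting lines for POMDPs. Gaubert et al. (2011) established the corresponding rates for max-plus approximation of a smooth value function. Applying the sandwich algorithm at each of $T$ epochs, with slopes of order $T$, gives total error $O(T^2/N^2)$. This is the best guarantee for the AS-POMDP that we know how to obtain directly from earlier work.

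| Analysis | Belief points | Points per epoch for error $\varepsilon$ |
|---|---|---|
| Li et al. (2021) | Uniform | $O(T^2/\varepsilon)$ |
| Rote (1992), applied at each epoch | Adaptive | $O(T/\sqrt\varepsilon)$ |
| Theorem 1(a) | Adaptive | $O(\sqrt{T/\varepsilon})$ |
| Theorem 1(b) | Fixed in advance | $O(T/\varepsilon)$ |
| Theorem 2 | Uniform | $O(T^{3/2}/\varepsilon)$ |
| Theorem 3 | Any selection | $\Omega(\sqrt{T/\varepsilon})$ |

Table 1: Worst-case bounds for the AS-POMDP with fixed biopsy sensitivity, large $T$ and small $\varepsilon$.

### 2.3. Contributions to the Literature

Our main result is Theorem 1. Its bisection rule is a weighted sandwich algorithm. The new ingredients are bounds on the shape of the computed value functions and an exchange argument that controls how weighted errors accumulate. Together they remove a full factor of $T$ from the benchmark error, with no logarithmic loss.

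Theorem 2 improves (1) without changing the grids. Its proof adapts Krylov's (2000) method of shaking and averaging a Bellman equation, using a garbling argument in the sense of Blackwell (1953).

Theorem 3 gives the matching lower bounds. Its instances use many weak signals, as in the coin problem (Brody & Verbin, 2010). Its running-maximum argument is in the spirit of the parabolic estimates of Krylov (1976).

## 3. POMDP Model Formulation

We use the model of Li et al. (2021), written in terms of costs. We allow any finite number of PSA categories; their case study has three.

**Decision Epochs.** There are $T$ epochs. We index functions by the number $h=T-t+1$ of epochs remaining.

**States.** The cancer is low-risk (LR) or high-risk (HR). At the end of each epoch, LR becomes HR with probability $p\in[0,1)$. The state HR is absorbing.

**Actions and Observations.** The decision-maker defers ($a=0$) or conducts ($a=1$) a biopsy. A PSA category $o$ is then observed, with distribution $q_0$ in LR and $q_1$ in HR. A biopsy is always negative in LR. In HR it is negative with probability $\gamma\in[0,1)$, and we write $s=1-\gamma$ for its sensitivity. Test results are conditionally independent given the states. A positive biopsy ends the process.

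**Costs.** A biopsy costs $k>0$. An epoch spent in HR without detection costs $c>0$. As in Li et al. (2021), whose rewards are $\theta=-c$ and $\eta=-k$, we normalize $c+k=1$. The reward range in (1) is then $\max\{k,|sc-k|\}\in[s/3,1]$.

**Belief State.** Let $b$ be the probability of HR. We use unnormalized beliefs $v=(x,y)\ge0$, with $|v|=x+y$, and extend each function of $b$ by $F(x,y)=|v|F(y/|v|)$ and $F(0,0)=0$. Progression, PSA testing and biopsy act by

$$Pv=((1-p)x,\ px+y),\qquad Z_ov=(q_0(o)x,\ q_1(o)y),\qquad D_0v=v,\quad D_1v=(x,\gamma y).$$

**Value Function.** Put $\Phi F(v)=\sum_oF(PZ_ov)$. The optimal costs $C_h=-V_{T-h+1}$ satisfy $C_0=0$ and $C_h=HC_{h-1}$, where

$$HF(v)=\min\{cy+\Phi F(v),\ \ kx+(k+\gamma c)y+\Phi F(D_1v)\}.$$

The operator $H$ is monotone and preserves concavity and piecewise linearity. A concave homogeneous function is superadditive. It therefore satisfies $\Phi F(v)\le F(Pv)$, and if it is nonnegative, it is nondecreasing in both coordinates.

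## 4. Solution Methods

In this section we recall the two approximations, describe our selection of belief points, and state the error bounds.

### 4.1. Point-based Approximation Methods

A *run* starts from $F_0=G_0=0$. For $h=1,\dots,T$, it sets $G_h=HF_{h-1}$ and obtains $F_h$ from a finite grid $B_h\subset[0,1]$ by one of the following methods, the same at every stage.

* **Algorithm 1.** Retain one supporting line ($\alpha$-vector) of $G_h$ at each point of $B_h$, and let $F_h$ be their minimum.
* **Algorithm 2.** Let $F_h$ be the linear interpolant of $G_h$ on $B_h$.

In both cases $F_h$ is concave and equals $G_h$ on $B_h$. Algorithm 1 gives $F_h\ge C_h$, a lower bound on the reward. Algorithm 2 gives $0\le F_h\le C_h$. Li et al. keep the last epoch exact, which is the case in which $B_1$ contains the breakpoint of $C_1$, if there is one.

**Assumption 1.** *Every grid contains $0$ and $1$. The supporting lines used at these two points are the one-sided tangents.*

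Li et al. require the endpoints for Algorithm 2 and include them in their experiments with both algorithms. The second condition says that ties at an endpoint are not resolved in favor of a dominated vector. Assumption 1 is in force throughout.

The *error* of a run is $\max_{h\le T}\max_b|F_h(b)-C_h(b)|$. Its *greedy policy* takes an action attaining the minimum in $HF_{h-1}$ when $h$ epochs remain.

A *cell* $I$ is an interval between consecutive grid points. Let $\Delta(I)$ be the slope of the supporting line of $G_h$ at its left end minus the slope at its right end.

**Lemma 1.** *For either algorithm and every cell $I$,*

$$\max_I|F_h-G_h|\le\frac{|I|\Delta(I)}4,\qquad \int_I|F_h-G_h|\le\frac{|I|^2\Delta(I)}8.$$

*Proof.* Both graphs lie in the triangle bounded by the chord and the two supporting lines. Its vertical height is at most $|I|\Delta(I)/4$. □

Chords and supporting lines are linear functions of $(x,y)$. Lemma 1 therefore also applies to the restrictions to $x=1$, with any multiple of the odds $y/x$ as the coordinate.

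### 4.2. Selection of Belief Points

Fix $\varepsilon\in(0,1]$. With $1/0=\infty$, define

$$L=\min\Big\{T,\frac1{cp}\Big\},\qquad m=\Big\lfloor\min\Big\{T,\frac1{\sqrt{cp}}\Big\}\Big\rfloor,\qquad \lambda=\frac{s^2\varepsilon}{6L}.$$

These quantities satisfy

$$1\le m\le L,\qquad cpm^2\le1,\qquad \lambda m\le\tfrac16,\qquad\text{and}\quad 4cpm^2\ge1\ \text{ if }m<T. \tag{2}$$

We place the points, and measure lengths and slopes, in the scaled odds $\rho=cm\,y/x$. Let

$$\rho_j=(2/s)(1-s/2)^{-j},$$

and let $j_*$ be the least $j\ge0$ with $\rho_j\ge L/\lambda$. The *base grid* is $\{0,\rho_0,\dots,\rho_{j_*},\infty\}$, where $\infty$ represents $b=1$.

**Adaptive rule.** At each stage, start from the base grid. Bisect any bounded cell $I=[u,u']$ that violates

$$|I|\Delta(I)\le4\lambda(1+u), \tag{3}$$

and repeat until no such cell remains. Each new point requires one point-based backup, which gives both the value and a supporting line.

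**Fixed rule.** Divide each bounded base cell $I$ into $\lceil n_I\rceil$ equal parts, where

$$n_{[0,\rho_0]}=\frac5{s^2\lambda},\qquad n_{[\rho_j,\rho_{j+1}]}=\frac{(20+js^2)(1-s/2)^j}{8\lambda}.$$

This grid is the same at every stage and does not depend on $q_0$ or $q_1$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$. For either algorithm and either rule, the error is at most $\varepsilon$, and the greedy policy is within $6\varepsilon/5$ of optimal from every belief. Moreover, for every $h$:*

*(a) the adaptive rule gives $|B_h|\le100\,s^{-2}\sqrt{L/\varepsilon}$;*

*(b) the fixed rule gives $|B_h|\le75\,s^{-4}L/\varepsilon$.*

Since $L\le T$, these are the rates in Table 1. If $p>0$, both counts stay bounded as $T\to\infty$.

### 4.3. Arbitrary Grids

Let $\delta$ be the largest length, in the coordinate $b$, of a cell of any $B_h$. This equals the $\ell_1$ covering radius that appears in (1).

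**Theorem 2.** *For either algorithm and any grids satisfying Assumption 1, the error is at most $T^{3/2}\delta$.*

The constant here does not depend on any parameter of the model.

## 5. Structural Properties

We first bound the shape of the functions computed in a run. We then study how errors made at individual stages add up.

### 5.1. Shape of the Computed Value Functions

Put $w_h=G_h(1,0)$ and $g_h=G_h(0,1)$, and subtract the chord:

$$U_h=G_h-w_hx-g_hy,\qquad \hat U_h=F_h-w_hx-g_hy.$$

Both functions are concave and vanish on the axes, so they are nonnegative and nondecreasing. Define

$$\mu_h=\hat U_h(1-p,p),\qquad S_h=\sup_{y>0}\ U_h(x,y)/y.$$

Evaluating $H$ on the axes gives

$$w_h=(1-p)w_{h-1}+pg_{h-1}+\mu_{h-1},\qquad g_h=\min\{c+g_{h-1},\ k+\gamma(c+g_{h-1})\}.$$

Thus $g_h$ is nondecreasing in $h$ and does not depend on the grids. Set

$$c_h=c+g_{h-1}-g_h\in[0,c],\qquad k_h=\big(k-s(c+g_{h-1})\big)^+\in[0,k],$$

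and let $\ell_{0,h}(v)=c_hy$ and $\ell_{1,h}(v)=kx+k_hy$. Substitution in $H$ gives

$$U_h(v)=\min_a\{\ell_{a,h}(v)+\Phi\hat U_{h-1}(D_av)\}-\mu_{h-1}x. \tag{4}$$

**Lemma 2.** *In every run,*

$$U_h(v)\le cy+\hat U_{h-1}(Pv)-\mu_{h-1}x, \tag{5}$$

$$U_h(v)\le kx+\hat U_{h-1}(PD_1v)-\mu_{h-1}x, \tag{6}$$

$$S_h\le c+S_{h-1},\qquad p(S_h-c)\le\mu_{h-1}. \tag{7}$$

*Both $U_h$ and $\hat U_h$ are at most $S_hy\le chy$ and at most $k\min\{h,1/p\}\,x$.*

*Proof.* Inequality (5) follows from (4) and superadditivity, and so does (6) when $k_h=0$. If $k_h>0$, then $k_i>0$ and $c_i=0$ for all $i\le h$. Induction in (4) then gives $U_i=\hat U_i=0$ for $i\le h$, so (6) holds in this case too.

A bound on $U_h$ by a multiple of $x$ or of $y$ passes to $\hat U_h$. For Algorithm 1 this holds because the endpoint tangents are retained, and for Algorithm 2 because $\hat U_h\le U_h$. Induction in (6) now bounds both functions by $kx\sum_{i=0}^{h-1}(1-p)^i$.

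Finally, fix $x>0$. The function $\hat U_{h-1}((1-p)x,\cdot)$ is concave, vanishes at $0$, and equals $\mu_{h-1}x$ at $px$. Its increase from $px$ to $px+y$ is therefore at most $S_{h-1}y$, and at most $\mu_{h-1}y/p$ if $p>0$. With (5), this proves (7). □

Lemma 2 also applies to the exact functions $C_h$, because Algorithm 2 produces them when the grids contain all breakpoints.

Both rules of Section 4.2 are designed to achieve the weighted tolerance

$$|F_h(v)-G_h(v)|\le\lambda(x+cmy)\quad\text{for all }v. \tag{8}$$

The next lemma shows that, under this tolerance, the functions $\varphi_h(\rho)=U_h(1,\rho/(cm))$ obey bounds that do not depend on the horizon.

**Lemma 3.** *Suppose that at every stage $i<h$ the grid contains the base grid and (8) holds. Then*

$$\varphi_h'(0+)\le10/s,\qquad \varphi_h(\rho_j)\le20/s^2+j\quad(0\le j\le j_*).$$

*Proof.* Let $S=\max_{i\le h}S_i$, attained at $i=n$. We claim that $S\le10cm/s$. If $n\le m$, then $S\le cm$ by Lemma 2. Otherwise $m<T$, so (2) gives $p>0$ and $1/(pm)\le4cm$.

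Consider $m$ deferrals followed by one biopsy, starting from $(1,0)$. Write $v_i=(x_i,y_i)=P^i(1,0)$. Apply (5) to $U_{n-i}(v_i)$ for $0\le i<m$, and apply (6) to $U_{n-m}(v_m)$. Between consecutive steps, replace $\hat U$ by $U$ using (8). The last continuation term satisfies

$$\hat U_{n-m-1}(PD_1v_m)\le S(px_m+\gamma y_m)=S(y_{m+1}-sy_m).$$

By (7), $\mu_{n-i-1}\ge p(S-(i+1)c)\ge p(S-2cm)$ for $0\le i\le m$. Also $\sum_{i=0}^mpx_i=y_{m+1}$ and $U_n(v_0)=0$. Adding the inequalities gives

$$0\le cmy_m+\lambda\sum_{i=1}^m(x_i+cmy_i)+kx_m+S(y_{m+1}-sy_m)-(S-2cm)y_{m+1}.$$

We have $mx_m\le\sum_{i=1}^mx_i\le y_m/p$ and $y_{m+1}\le2y_m$. Dividing by $y_m$ and using (2),

$$sS\le cm+\frac\lambda p+\lambda cm^2+\frac1{pm}+4cm\le\Big(1+\frac23+\frac16+4+4\Big)cm<10cm.$$

This proves the claim. Hence $\varphi_i'(0+)\le10/s$ and $\varphi_i(\rho_0)\le20/s^2$ for every $i\le h$.

For $j\ge1$ we have $cmp\le1\le s\rho_j/2$, and so $cmp+\gamma\rho_j\le\rho_{j-1}$. By (6) and monotonicity,

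$$\varphi_i(\rho_j)\le1+\hat U_{i-1}\big(1,\rho_{j-1}/(cm)\big)=1+\varphi_{i-1}(\rho_{j-1}).$$

The equality holds because $\rho_{j-1}$ is a grid point. Induction from $\varphi_0=0$ completes the proof. □

### 5.2. Accumulation of Errors

The tolerance (8) permits large errors at high-risk beliefs. These are harmless because a policy that spends a long time in HR can be improved by adding biopsies.

**Proposition 1.** *If (8) holds at every stage, then the error is at most $\varepsilon$, and the greedy policy is within $6\varepsilon/5$ of optimal.*

*Proof.* Fix $h$ and an initial belief, and let $C$ be the optimal cost. For a deterministic policy $\pi$, let $J(\pi)$ be its cost. Let $X$ and $Y(\pi)$ be the expected numbers of epochs begun under surveillance in LR and in HR. Let $Y_0(\pi)$ be the expected number of deferrals in HR. We have $X\le\min\{T,1/p\}\le L$. Each biopsy in HR ends the process with probability $s$, so the expected number of such biopsies is at most $1/s$. Thus $Y\le Y_0+1/s$.

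All biopsies before exit are negative, so $\pi$ can be regarded as a function of past PSA results alone. Generate the states and PSA results for all $h$ epochs, regardless of exit. Divide the epochs into consecutive blocks of length $m$, the last possibly shorter. Let $\pi'$ follow the prescriptions of $\pi$, except that it replaces the first deferral in each block by a biopsy.

Let $\tau$ be the first HR epoch. Given the states and PSA results, the probability of remaining under surveillance at an epoch $i\ge\tau$ is $\gamma^n$, where $n$ counts the prescribed biopsies in $[\tau,i)$. Each deferral of $\pi'$ is a deferral of $\pi$ and follows an added biopsy in the same block. If that block starts at or after $\tau$, the deferral's weight is therefore multiplied by at most $\gamma$. There are at most $m$ other deferrals in HR, and they occur only if $1<\tau\le h$. That event has probability at most $\min\{pT,1\}\le pL$. Hence

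$$Y_0(\pi')\le\gamma Y_0(\pi)+mpL.$$

The probability of LR is nonincreasing in time, so the expected number of biopsies added in LR is at most $1+L/m$. The epochs with a biopsy in HR contribute between $0$ and $1/s$ to the cost of any policy. Therefore

$$C\le J(\pi')\le J(\pi)-scY_0(\pi)+cmpL+1+L/m+1/s.$$

Multiplying by $m/s$ and using (2) gives $cmY_0(\pi)\le(L/s)(J(\pi)-C)+4L/s^2$. It follows that

$$\lambda\big(X+cmY(\pi)\big)\le\lambda\Big(\frac{6L}{s^2}+\frac Ls\big(J(\pi)-C\big)\Big)\le\varepsilon+\frac{J(\pi)-C}6. \tag{9}$$

The left side of (9) is the expected sum of the tolerances (8) under $\pi$.

For Algorithm 1, iterate $F_i\le HF_{i-1}+\lambda(x+cmy)$ along an optimal policy. By (9), $C\le F_h\le C+\varepsilon$. Since $F_i\ge HF_{i-1}$, the greedy policy costs at most $F_h$.

For Algorithm 2, iterate $F_i\ge HF_{i-1}-\lambda(x+cmy)$ along the greedy policy $\pi$. By (9),

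$$C\ge F_h\ge J(\pi)-\lambda\big(X+cmY(\pi)\big)\ge C-\varepsilon+\tfrac56\big(J(\pi)-C\big).$$

Both conclusions follow. □

## 6. Results on Optimality

We now show that the rates in Theorem 1(a) and Theorem 2 cannot be improved in the worst case.

### 6.1. Model Parameters

Take $c=k=1/2$, $p=0$, and $M$ PSA categories. Put $\sigma=T^{-1/2}$, and let $\Lambda_1,\dots,\Lambda_M$ be equally spaced from $1-\sigma$ to $1+\sigma$. Define

$$q_0(o)=1/M,\qquad q_1(o)=\Lambda_o/M. \tag{10}$$

A single PSA result then carries little information, but the results together affect the optimal cost by an amount that does not vanish as $T$ grows.

### 6.2. Accuracy of the Approximations

**Theorem 3.** *For every $\gamma\in[0,1)$ there are positive constants $\varepsilon_0,\kappa_0,T_0$ with the following property. Let $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$, and take the instance (10) with $M=\lfloor3\sqrt{\varepsilon_0/\varepsilon}\rfloor$. Every run of either algorithm with error at most $\varepsilon$ satisfies*

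$$\frac1T\sum_{h=1}^T\big|B_h\cap[0,1/T]\big|\ \ge\ \kappa_0\sqrt{T/\varepsilon}.$$

The grids in Theorem 3 may be chosen with full knowledge of the instance. Thus Theorem 1(a) is optimal in the worst case up to a factor depending only on $\gamma$.

**Corollary 1.** *The exponent $3/2$ in Theorem 2 cannot be lowered, even with a larger constant, for uniform grids, three PSA categories, $c=k=1/2$, and any fixed $\gamma\in[0,1)$.*

*Proof.* Take $\varepsilon=\varepsilon_0$, so that $M=3$. A uniform grid has at most $1+1/(T\delta)$ points in $[0,1/T]$. Choose $1/\delta=\lfloor\kappa_0T^{3/2}/(2\sqrt{\varepsilon_0})\rfloor$. For large $T$, Theorem 3 shows that the error exceeds $\varepsilon_0$, while $T^{3/2}\delta$ stays bounded. □

## 7. Conclusions

For a fixed biopsy sensitivity, long horizons and small $\varepsilon$, the two approximations of Li et al. (2021) need $\Theta(\sqrt{T/\varepsilon})$ belief points per epoch in the worst case over finite PSA alphabets. On arbitrary grids satisfying Assumption 1, their error is at most $T^{3/2}\delta$, and the exponent is sharp.

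The results have some limitations. First, the constants in Theorem 1 are not optimized. The gain is in the order of growth, and at short horizons a direct summation of Lemma 1 can give smaller numerical bounds. Second, we do not claim that the dependence on $s$, or the rate in Theorem 1(b), is optimal. Third, the lower bound uses more PSA categories as $\varepsilon$ decreases. Finally, the proofs use two states and time-independent parameters. Extending them to age-dependent models is a natural next question.

## References

Ayer, T., Alagoz, O., & Stout, N. K. (2012). A POMDP approach to personalize mammography screening decisions. *Operations Research*, *60*, 1019–1034.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, *24*, 265–272.

Brody, J., & Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. In *Proceedings of FOCS* (pp. 30–39).

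Cheng, H.-T. (1988). *Algorithms for partially observable Markov decision processes*. Ph.D. thesis, University of British Columbia.

Gaubert, S., McEneaney, W., & Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In *Proceedings of CDC-ECC*. arXiv:1109.5241.

Hauskrecht, M. (2000). Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, *13*, 33–94.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems 20*.

Krylov, N. V. (1976). Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Mathematical Journal*, *17*, 226–236.

Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, *117*, 1–16.

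Kutay, E., Eryilmaz, A., & Shroff, N. (2026). Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414.

Li, W., Denton, B. T., & Morgan, T. M. (2021). Optimizing active surveillance for prostate cancer using partially observable Markov decision processes. Preprint, *Optimization Online*, 2021/02/8251.

Pineau, J., Gordon, G., & Thrun, S. (2003). Point-based value iteration: an anytime algorithm for POMDPs. In *Proceedings of IJCAI* (pp. 1025–1032).

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, *48*, 337–361.

Smallwood, R. D., & Sondik, E. J. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, *21*, 1071–1088.

Smith, T., & Simmons, R. (2005). Point-based POMDP algorithms: improved analysis and implementation. In *Proceedings of UAI*. arXiv:1207.1412.

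Walraven, E., & Spaan, M. T. J. (2019). Point-based value iteration for finite-horizon POMDPs. *Journal of Artificial Intelligence Research*, *65*, 307–341.

Zhang, J., Denton, B. T., Balasubramanian, H., Shah, N. D., & Inman, B. A. (2012). Optimization of prostate biopsy referral decisions. *Manufacturing & Service Operations Management*, *14*, 529–547.

## Appendix

### Proof of Theorem 1

*Proof.* We prove (8) by induction on $h$. Suppose it holds at all earlier stages, so that Lemma 3 applies.

The function $\varphi_h$ is concave and nondecreasing, and it vanishes at $0$. Every supporting slope at $\rho_j$ therefore lies in $[0,\varphi_h(\rho_j)/\rho_j]$. Since $\rho_{j+1}-\rho_j\le s\rho_j$, Lemma 3 gives

$$|I|\Delta(I)\le20/s^2\ \text{ for }I=[0,\rho_0],\qquad |I|\Delta(I)\le s(20/s^2+j)\ \text{ for }I=[\rho_j,\rho_{j+1}].$$

By the definition of $n_I$, every bounded base cell $I=[u,u']$ satisfies

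$$|I|\Delta(I)\le4\lambda(1+u)\,n_I. \tag{11}$$

Under the fixed rule, (11) implies (3) on every bounded cell, and at most $n_I$ points are added to $I$.

Under the adaptive rule, consider the subcells of $I$ at bisection depth $d$. There are at most $2^d$ of them, each has length $2^{-d}|I|$, and their slope drops sum to at most $\Delta(I)$. By (11), at most $2^{-d}n_I$ of them violate (3). The procedure therefore terminates, and the number of points added to $I$ is at most

$$\sum_{d\ge0}\min\{2^d,2^{-d}n_I\}\le4\sqrt{n_I}.$$

Under either rule, (3) and Lemma 1 give (8) on the bounded cells. On the last cell, Lemma 2 gives

$$|F_h-G_h|=|\hat U_h-U_h|\le Lx\le\lambda\rho_{j_*}x\le\lambda cmy.$$

This completes the induction, and Proposition 1 gives the two accuracy statements.

It remains to count points. Put $W=\sqrt{L/\varepsilon}\ge1$. Using $-\ln(1-s/2)\ge s/2$ and $\ln W\le W/e$, the size of the base grid is

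$$j_*+3\le4+\frac2s\ln\frac{3L^2}{s\varepsilon}\le4+\frac2s\ln\frac{3W^4}s\le4+\frac{6W}{s^2}\le\frac{10W}{s^2}.$$

Let $q=1-s/4\ge\sqrt{1-s/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{j\ge0}q^j\sqrt{20+js^2}\le\Big(\frac4s\Big)^{1/2}\Big(\frac{80}s+16\Big)^{1/2}\le\frac{\sqrt{384}}s.$$

Hence

$$4\sum_I\sqrt{n_I}\le\frac{4(\sqrt5+\sqrt{48})}{s\sqrt\lambda}\le\frac{90W}{s^2},\qquad 
\sum_In_I\le\frac5{s^2\lambda}+\frac{40/s+4}{8\lambda}\le\frac{63W^2}{s^4}.$$

Adding the base grid proves (a) and (b). □

### Proof of Theorem 2

*Proof.* By Lemma 2, the slopes of $G_h$ and of $C_h$ in the coordinate $b$ each drop by at most $ch+kh=h$ on $[0,1]$. Since $H$ is nonexpansive, Lemma 1 bounds the error by $T(T+1)\delta/8$, which suffices for $T\le3$. The functions $F_h$ and $C_h$ take values in $[0,T]$, which suffices if $\delta\sqrt T\ge1$. We may therefore assume

$$T\ge4,\qquad \beta:=\delta\sqrt T/5\le1/5.$$

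*Step 1: normalization.* Let $\bar w_0=0$ and $\bar w_h=(1-p)\bar w_{h-1}+pg_{h-1}$. Define

$$R_h=F_h-\bar w_hx-g_hy,\qquad R_h^*=C_h-\bar w_hx-g_hy,\qquad H_hR(v)=\min_a\{\ell_{a,h}(v)+\Phi R(D_av)\}.$$

Then $R_h^*=H_hR_{h-1}^*$, and $R_h$ is the grid approximation of $H_hR_{h-1}$.

Since $0\le\mu_h\le pcT$, induction gives $0\le w_h-\bar w_h\le cT$. Also $R_h=\hat U_h+(w_h-\bar w_h)x$. By Lemma 2 and concavity, each $R\in\{R_h,R_h^*\}$ is nondecreasing, and its right partial derivatives satisfy

$$\partial_xR\le T,\qquad \partial_yR\le cT,\qquad py\,\partial_yR\le kx. \tag{12}$$

For $z\in(0,1)$, put

$$\Gamma_zv=v+\beta|v|(1-z,z),\qquad \mathcal SR(v)=\int_0^1R(\Gamma_zv)\,dz\ \ge R(v).$$

*Step 2: smoothing nearly commutes with $H_h$.* We move $\Gamma_z$ through the four parts of an epoch.

(i) *Cost.* We have $\ell_{a,h}(\Gamma_zv)\le\ell_{a,h}(v)+\beta|v|$.

(ii) *Biopsy.* Since $|D_1v|\ge\gamma|v|$, we have, coordinatewise,

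$$D_a\Gamma_zv\le\Gamma_zD_av+\big(\beta(1-z)(|v|-|D_av|),\,0\big).$$

By (12), $\partial_x\Phi R\le T$. Hence

$$\Phi R(D_a\Gamma_zv)\le\Phi R(\Gamma_zD_av)+\beta T(1-z)(|v|-|D_av|).$$

(iii) *PSA test.* Let $v\ne0$ and write $\Gamma_zv=(x',y')$. Put $\omega=(1+\beta(1-z))x/x'$ and $\omega'=\beta zx/y'$. The matrix of $\Gamma_z$ is nonnegative with positive determinant, so $0\le\omega'\le\omega\le1$. Comparing coordinates gives

$$\Gamma_zZ_ov=(\omega-\omega')Z_o\Gamma_zv+\big(\omega'q_0(o)+(1-\omega)q_1(o)\big)\Gamma_zv.$$

By superadditivity,

$$\sum_oR(P\Gamma_zZ_ov)\ge(\omega-\omega')\Phi R(\Gamma_zv)+(1-\omega+\omega')R(P\Gamma_zv)\ge\Phi R(\Gamma_zv).$$

(iv) *Progression.* We have $P\Gamma_zv\le\Gamma_zPv+(0,\beta(1-z)p|v|)$. The first coordinate of $\Gamma_zPv$ is at most $(1+\beta)|v|$, and the second is at least $y$. At this point, (12) gives $p|v|\partial_yR\le cTpx+k(1+\beta)|v|$. By concavity,

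$$R(P\Gamma_zv)\le R(\Gamma_zPv)+\beta(1-z)\big(cTpx+k(1+\beta)|v|\big).$$

Apply (i) and (ii) at $v$, (iii) at $D_av$, and (iv) at each $Z_oD_av$. Integrating over $z$ gives, for each action $a$,

$$\mathcal SH_hR(v)\le\ell_{a,h}(v)+\Phi\mathcal SR(D_av)+\beta'|v|+\frac{\beta T}2\big(|v|-|D_av|+cpx\big),$$

where $\beta'=\beta+k\beta(1+\beta)/2$. Define

$$\zeta_h=\frac{(1+\beta)^2\delta^2h}{8\beta},\qquad E_h(v)=\frac{\beta T}2(|v|+cx)+|v|\sum_{i=1}^h(\beta'+\zeta_i).$$

The functions $E_h$ are linear, and

$$E_h(v)-E_{h-1}(PD_av)\ge(\beta'+\zeta_h)|v|+\frac{\beta T}2\big(|v|-|D_av|+cpx\big).$$

Consequently, for $R\in\{R_{h-1},R_{h-1}^*\}$,

$$\mathcal SH_hR-E_h+\zeta_h|v|\ \le\ H_h(\mathcal SR-E_{h-1}). \tag{13}$$

*Step 3: the two algorithms.* For any homogeneous function $R$, a change of variable gives

$$\mathcal SR(b)=\frac{(1+\beta)^2}\beta\int_{b/(1+\beta)}^{(b+\beta)/(1+\beta)}R(b')\,db'. \tag{14}$$

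For Algorithm 1, Lemma 1 gives $\int_0^1(F_h-G_h)\le\delta^2h/8$. By (14), $\mathcal SR_h\le\mathcal SH_hR_{h-1}+\zeta_h|v|$. Inequality (13) then yields

$$\mathcal SR_h-E_h\le H_h(\mathcal SR_{h-1}-E_{h-1}).$$

By monotonicity of $H_h$ and induction, $\mathcal SR_h-E_h\le R_h^*$. Thus $0\le R_h-R_h^*\le E_h$.

For Algorithm 2, we prove by induction that $R_h\ge\mathcal SR_h^*-E_h$. This holds at $h=0$. If it holds at $h-1$, then (13) gives

$$H_hR_{h-1}\ge\mathcal SR_h^*-E_h+\zeta_h|v|.$$

By (14), the derivative of $\mathcal SR_h^*$ in $b$ is Lipschitz with constant $h/\beta$. Interpolation therefore lowers $\mathcal SR_h^*$ by at most $\delta^2h/(8\beta)\le\zeta_h$. Interpolation is monotone and fixes linear functions, so the claim holds at $h$. Thus $0\le R_h^*-R_h\le E_h$.

Finally, for $|v|=1$ and $h\le T$,

$$E_h(v)\le\beta T\Big(2+\frac\beta2\Big)+\frac{(1+\beta)^2\delta^2T(T+1)}{16\beta}\le(0.42+0.5625)\,T^{3/2}\delta<T^{3/2}\delta.\qquad□$$

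### Proof of Theorem 3

*Proof.* Consider the instance (10) with any $M\ge2$, and a run with error at most $\varepsilon\le1/6$. We take $T\ge\max\{144,4/s\}$ large enough in terms of $\gamma$. The letter $K$ denotes constants that depend only on $\gamma$; in particular, they do not depend on $M$.

Let $\Lambda$ be uniform on $\{\Lambda_1,\dots,\Lambda_M\}$. Then

$$\mathbb E\Lambda=1,\qquad |\Lambda-1|\le\sigma,\qquad \sigma^2/3\le\operatorname{Var}\Lambda\le\sigma^2.$$

Put $\mathcal Tf(z)=\mathbb Ef(\Lambda z)$ and $Af=\mathcal Tf-f$. By Jensen's inequality, $Af\ge0$ for convex $f$.

*Step 1: reduction to averaging.* For $z\ge0$, set $r=z/(16T)$ and define

$$f_h(z)=hr-2F_h(1,r),\qquad u_h(z)=hr-2C_h(1,r).$$

These functions measure the saving relative to never conducting a biopsy. They are convex, piecewise linear, and at most $hr$. Moreover, $u_h\ge0$, and $|f_h-u_h|\le3\varepsilon$ on $[0,9]$. Substitution in $H$ gives

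$$hr-2G_h(1,r)=\max\{\mathcal Tf_{h-1}(z),\ (sh-1)r-1+\mathcal Tf_{h-1}(\gamma z)\}. \tag{15}$$

The same formula expresses $u_h$ in terms of $u_{h-1}$.

For $z\le8$, the second entry in (15) is at most $hr-1\le-1/2$, while the first is at least $-3\varepsilon\ge-1/2$. Hence $u_h=\mathcal Tu_{h-1}$ on $[0,8]$. On this interval the residuals

$$e_h=f_h-\mathcal Tf_{h-1}$$

are all nonpositive for Algorithm 1 and all nonnegative for Algorithm 2.

Let $n=\lfloor T/2\rfloor$. By (15), $u_T\ge\mathcal T^nu_{T-n}$ and $u_{T-n}(z)\ge(sz/64-1)^+$. If $\Pi$ is a product of $n$ independent copies of $\Lambda$, then

$$u_T(z)\ge\mathbb P(\Pi\ge64/s)\ge\kappa\qquad(2\le z\le3) \tag{16}$$

for some $\kappa\in(0,1]$ depending only on $\gamma$. The last inequality follows for large $T$ from the Berry–Esseen theorem, uniformly in $M$. Indeed, the summands of $\ln\Pi$ are bounded by $2\sigma$, its mean is bounded, and its variance lies between two positive absolute constants.

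*Step 2: the total residual is small.* The adjoint of $A$ with respect to $dz$ is

$$A^*\psi(z)=\mathbb E[\Lambda^{-1}\psi(z/\Lambda)]-\psi(z).$$

Suppose that $\psi$ is supported in $[1/2,5]$, that $|\psi|,|\psi'|\le K$, and that $\psi''\ge-K$ as a distribution. Then $A^*\psi$ is supported in $[1/4,6]$, and

$$A^*\psi\ge-K\sigma^2. \tag{17}$$

To see this, use $\psi(z/\Lambda)\ge\psi(z)+\psi'(z+)z(\Lambda^{-1}-1)-K\sigma^2$ for $z\le6$. Both $\mathbb E\Lambda^{-1}$ and $\mathbb E\Lambda^{-2}$ equal $1+O(\sigma^2)$, which gives (17).

Fix a smooth function $0\le\chi\le1$, supported in $[1/2,5]$ and equal to $1$ on $[1,4]$. Applying (17) to $\pm\chi$ gives $|A^*\chi|\le K\sigma^2$. By telescoping,

$$\sum_{h=1}^T\int\chi e_h=\int\chi(f_T-u_T)-\sum_{h=1}^T\int(A^*\chi)(f_{h-1}-u_{h-1}).$$

The residuals have a common sign and $T\sigma^2=1$, so

$$\sum_{h=1}^T\int_1^4|e_h|\le K\varepsilon. \tag{18}$$

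*Step 3: the growth of $f_h$ is spread out.* Let $\bar f_h=\max_{0\le i\le h}f_i$ and $d_h=\bar f_h-\bar f_{h-1}\ge0$. Each $\bar f_h$ is convex with $0\le\bar f_h(z)\le z/16$, so its slopes lie in $[0,1/16]$. Thus (17) applies to $\chi\bar f_h$. Put $Q_h=\int\chi\bar f_h\,A\bar f_h$. Then

$$Q_h-Q_{h-1}=\int\chi d_h\,A\bar f_{h-1}+\int A^*(\chi\bar f_h)\,d_h\ \ge\ \int\chi d_h\,A\bar f_{h-1}-K\sigma^2\int_0^6d_h.$$

We have $Q_0=0$ and $Q_T\le\int\chi A\bar f_T=\int(A^*\chi)\bar f_T\le K\sigma^2$. Summing over $h$ and using $\sum_hd_h=\bar f_T$ gives

$$\sum_h\int\chi d_h\,A\bar f_{h-1}\le K\sigma^2. \tag{19}$$

Now put $d_h'=(d_h-|e_h|)^+$. Since $d_h=(\mathcal Tf_{h-1}+e_h-\bar f_{h-1})^+$ and $f_{h-1}\le\bar f_{h-1}$,

$$d_h'\le(\mathcal Tf_{h-1}-\bar f_{h-1})^+\le\min\{Af_{h-1},\,A\bar f_{h-1}\}.$$

Also $d_h'\le d_h$. Combining these facts with (16), (18) and (19), we obtain

$$\sum_h\int_2^3d_h'\ge\kappa-K\varepsilon,\qquad \sum_h\int_2^3(d_h')^2\le K\sigma^2. \tag{20}$$

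*Step 4: growth away from breakpoints forces a residual.* Let $\xi=24\sigma/M\le1$, and write $\nabla^2f(z)=f(z+\xi)-2f(z)+f(z-\xi)$. We claim that every convex piecewise linear $f$ satisfies

$$Af(z)\le\tfrac12M^2\,\nabla^2\mathcal Tf(z)\qquad(2\le z\le3). \tag{21}$$

Both sides are linear in $f$ and vanish on affine functions, so it suffices to take $f(z)=(z-z_0)^+$. In that case

$$\nabla^2\mathcal Tf(z)=\mathbb E\big(\Lambda\xi-|\Lambda z-z_0|\big)^+.$$

If $|z-z_0|\ge\sigma z$, then $Af(z)=0$. Otherwise $Af(z)\le3\sigma$, and some $o$ satisfies $|\Lambda_oz-z_0|\le3\sigma/(M-1)\le\xi/4$. This outcome alone contributes at least $\xi/(4M)=6\sigma/M^2$ to the expectation. This proves (21).

Let $\Omega_h$ be the set of $z\in[2,3]$ within distance $\xi$ of a breakpoint of $f_h$. On $[2,3]\setminus\Omega_h$ we have $\nabla^2\mathcal Tf_{h-1}=-\nabla^2e_h$. By $d_h'\le Af_{h-1}$, (21) and (18),

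$$\sum_h\int_{[2,3]\setminus\Omega_h}d_h'\le2M^2\sum_h\int_1^4|e_h|\le KM^2\varepsilon.$$

Let $N_h=|B_h\cap[0,1/T]|$ and $N=\sum_hN_h$. The range $z\le8$ corresponds to beliefs in $[0,1/T]$. The breakpoints of Algorithm 2 are grid points, and those of Algorithm 1 are intersections of lines retained at consecutive grid points. In either case $f_h$ has at most $N_h$ breakpoints in this range, so $|\Omega_h|\le2\xi N_h$. By (20) and the Cauchy–Schwarz inequality,

$$\sum_h\int_{\Omega_h}d_h'\le(2\xi N)^{1/2}(K\sigma^2)^{1/2}.$$

Combining the last two estimates with (20), there is a constant $K_1\ge1$, depending only on $\gamma$, such that

$$\kappa\le K_1M^2\varepsilon+K_1\big(\sigma^3N/M\big)^{1/2}.$$

Set $\varepsilon_0=\kappa/(18K_1)\le1/18$. For $\varepsilon\le\varepsilon_0$ and $M=\lfloor3\sqrt{\varepsilon_0/\varepsilon}\rfloor$, the first term is at most $\kappa/2$, and $M\ge2\sqrt{\varepsilon_0/\varepsilon}$. Therefore

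$$\frac NT\ge\Big(\frac\kappa{2K_1}\Big)^2M\sqrt T\ge\frac{\kappa^2\sqrt{\varepsilon_0}}{2K_1^2}\sqrt{\frac T\varepsilon}.\qquad□$$
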